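\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbb I}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\proj}{\operatorname{proj}_{\mathcal K}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\density}[1]{|#1\rangle\!\langle #1|}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\Qw}{\mathsf Q}
\newcommand{\Qa}{\overline{\mathsf Q}}

\title{\textbf{One-Way Communication Complexity of Remote State
Preparation with Nearly Minimal Entanglement}}
\author{Claude}
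\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In remote state preparation (RSP), a sender who knows a quantum state uses
shared entanglement and classical communication to give a receiver one copy
of it. With unlimited entanglement, the bounds of Bab Hadiashar, Nayak, and
Renner [IEEE Trans.\ Inf.\ Theory, 2018] show that any $n$-qubit pure state
can be prepared within purified distance $\epsilon$ using
$n+\log\log\frac1\epsilon+O(1)$ bits. We ask how much of this survives when
the entanglement is close to the $n$ ebits used in teleportation.

We study one-way protocols in which the receiver's part of the shared state,
including any shared randomness, has $n+a$ qubits. For $\epsilon\le\frac12$,
we show that the worst-case communication complexity is $n+t$ up to an
additive $O(a+\log t)$, where $t=\min\{2\log\frac1\epsilon,n\}$. In
particular, exact one-way RSP with $n+o(n)$ ebits requires $2n-o(n)$ bits.
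For such protocols this proves Lo's conjecture to leading order, without the
obliviousness assumption of Leung and Shor.

Uniformly random inputs behave differently. With $n+1$ ebits, a one-way
protocol built from progression-free sets prepares all but a $2^{-n}$
fraction of states exactly, using $\frac32n+O(\sqrt n)$ bits. The
coefficient $\frac32$ is optimal for one-way protocols with $n+o(n)$ ebits.
With exactly $n$ ebits, they need $2n-O(\log n)$ bits for the same task.
\end{abstract}

\section{Introduction}

Teleportation~\cite{BBCJPW} moves an $n$-qubit state from Alice to Bob at
the price of $n$ ebits and $2n$ classical bits. In \emph{remote state
preparation} (RSP), introduced by Lo~\cite{Lo}, Alice is given a classical
description of the state, and the question is what this knowledge saves. Lo
conjectured that the exact preparation of arbitrary pure states still takes
$2n$ bits.

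The saving is substantial when a small error is allowed. Bennett \emph{et
al.}~\cite{BDSSTW} achieved one bit per qubit asymptotically, using a large
amount of entanglement. Bennett, Hayden, Leung, Shor, and
Winter~\cite{BHLSW} achieved the same rate with only $n$ ebits. They also
showed that with substantially fewer ebits the communication becomes
exponential in~$n$.

Lower bounds close to $2n$ have needed further assumptions. Leung and
Shor~\cite{LS} proved Lo's conjecture for one-way protocols that are
\emph{oblivious}, meaning that Bob learns nothing beyond one copy of the
state. Hayashi, Hashimoto, and Horibe~\cite{HHH} studied non-oblivious
one-way protocols with exactly $n$ ebits. They proved the conjecture for
$n=1$. For general $n$ they showed that $2^n+1$ distinct messages are
necessary, and left open the gap between this and the $4^n$ messages of
teleportation. Special families can be much cheaper: Lalonde~\cite{Lal}
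recently gave an exact $n$-bit protocol for states with real amplitudes.

Bab Hadiashar, Nayak, and Renner~\cite{BNR} characterized the one-shot
communication complexity of RSP for arbitrary finite ensembles, with
entanglement available for free. Their upper bounds use the rejection
sampling protocol of Jain, Radhakrishnan, and Sen~\cite{JRS}, and exceed a
smooth entropic quantity by only $\log\log\frac1\epsilon+O(1)$ bits. For
$n$-qubit pure states this protocol uses exponentially many ebits. The
entanglement cost was later studied in Ref.~\cite{BN} and by Kundu and
Lalonde~\cite{KL}, who determined both costs for flat states up to additive
terms that depend on the error. For protocols with at least $n$ ebits, the
communication lower bounds in these works do not exceed $n$, however small
the error is. Table~\ref{table} collects the relevant bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|l|}
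\hline
Protocol type & Ebits & Classical communication\\
\hline\hline
Exact, oblivious, one-way \cite{LS} & no limit & $\ge 2n$\\
Exact, one-way \cite{HHH} & $n$ & $\ge\log(2^n+1)$; exactly $2$ for $n=1$\\
Failure probability $p$ \cite{BHLSW} & $n$ &
 $\le n+2\log\frac1p+\log(n+\log\frac1p)+O(1)$\\
Worst-case error $\epsilon$ \cite{BNR} & no limit &
 $\le n+\log\log\frac1\epsilon+O(1)$\\
Worst-case error $\epsilon$ \cite{KL} & $n$ &
 between $n-O(1)$ and $n+O(\log\frac1\epsilon)$\\
\hline
\end{tabular}
\caption{Earlier bounds for preparing arbitrary $n$-qubit pure states.}
\label{table}
\end{table}

\subsection{Our results}

It is natural to hope that the communication bound of Ref.~\cite{BNR} can be
attained with about $n$ ebits. We show that one-way protocols cannot do so,
and we determine what they can do.

We say that a protocol uses $n+a$ ebits if Bob's part of the initial shared
state has dimension at most $2^{n+a}$. The state is otherwise arbitrary, and
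any shared randomness is part of it. Let $\Qw_a(n,\epsilon)$ be the least
number of bits sent in a one-way protocol that uses $n+a$ ebits and prepares
every $n$-qubit pure state within purified distance $\epsilon$. Let
$\Qa_a(n,\epsilon)$ be the same quantity for average-case error $\epsilon$
under the uniform (Haar) distribution.

\begin{theorem}\label{thm-main}
Let $n\ge4$, $a\ge0$, and $\epsilon\in[0,\frac12]$.
\begin{enumerate}
\item With $u=\min\{2\log\frac1\epsilon,\frac n2\}$,
\[
\Qa_a(n,\epsilon)\ \ge\ n+u-2a-3\log u-O(1).
\]
If $a\ge1$ and $\epsilon>0$, then
$\Qa_a(n,\epsilon)\le n+u+\frac12\log\log\frac1\epsilon+O(\sqrt n)$.
\item With $t=\min\{2\log\frac1\epsilon,n\}$,
\[
n+t-3a-6\log t-O(1)\ \le\ \Qw_a(n,\epsilon)\ \le\ n+t+O(1).
\]
\end{enumerate}
\end{theorem}

Thus, when $a$ is small, the term $\log\log\frac1\epsilon$ of
Ref.~\cite{BNR} becomes $2\log\frac1\epsilon$ in the worst case, until the
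total reaches the cost of teleportation. For $\epsilon=0$ we obtain
\[
\Qw_a(n,0)\ \ge\ 2n-3a-6\log n-O(1).
\]
This closes the gap in Ref.~\cite{HHH} up to $O(\log n)$ bits. It also
proves Lo's conjecture to leading order for all one-way protocols with
$n+o(n)$ ebits. The bound says nothing new when $a\ge n/3$, and we make no
claim about the conjecture with unlimited entanglement or two-way
communication.

The condition $a\ge1$ in the first part reflects an abrupt change. If Bob
must receive the exact state for most inputs, a single extra ebit is worth
about $n/2$ classical bits.

\begin{theorem}\label{thm-ebit}
Consider one-way protocols for $n$-qubit pure states, with $n\ge4$.
\begin{enumerate}
\item A protocol with $n$ ebits that is exact on at least half of all states
sends at least $2n-4\log n-O(1)$ bits.
\item For every $\delta\in(0,\frac12]$, there is a protocol with $n+1$ ebits
that is exact on all but a $\delta$ fraction of states and sends at most
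$\frac32n+\frac12\log\log\frac1\delta+O(\sqrt n)$ bits.
\item A protocol with $n+a$ ebits that is exact on all but a $2^{-n/2}$
fraction of states sends at least $\frac32n-2a-3\log n-O(1)$ bits.
\end{enumerate}
\end{theorem}

In an oblivious protocol the distribution of Alice's message does not depend
on her input, and a rank argument gives the lower bound~\cite{LS,HHH}. In
general she may adapt this distribution to the input in an arbitrary way. To
handle this, we choose the input at random together with an observable $Z$
on Bob's system. With good probability, \emph{every} state that Bob would
decode correctly, for \emph{any} message, gives $Z$ a noticeably larger
expectation than his marginal state does. His marginal is then far from all
mixtures of such states. For uniformly random inputs this argument works up
to about $2^{3n/2}$ messages. To go further, we correlate the covariance of
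the input with~$Z$.

\subsection{Organization}

Section~\ref{sec-prelim} fixes the model, collects probabilistic tools, and
states the estimate behind Theorem~\ref{thm-main}.
Sections~\ref{sec-avg} and~\ref{sec-worst} treat average-case and worst-case
error, respectively. Section~\ref{sec-obs} compares the results with earlier
work and discusses shared randomness. Section~\ref{sec-tests} constructs the
observables and completes the lower bounds. Section~\ref{sec-concl} lists
open questions, and the Appendix proves two standard Gaussian estimates.

\section{Preliminaries}\label{sec-prelim}

\subsection{Some basic notions}

Throughout, $d=2^n$ with $n\ge4$, and $\log$ is to base 2. The letters $C$
and $c$ denote positive absolute constants that may change from line to
line. We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm,
and $\|A\|_2$ for the Hilbert--Schmidt norm. Orthogonality of operators
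refers to the inner product $\Tr(A^*B)$. A \emph{contraction} is an operator
of norm at most~1. For a random scalar, vector, or matrix $X$, we let
$\|X\|_{L^p}$ denote the $L^p$ norm of its Euclidean or Hilbert--Schmidt
norm.

\subsection{Remote state preparation with limited entanglement}

For $k\ge1$, an \emph{$(M,k)$-protocol} has the following form. Alice and
Bob share a state whose marginal on Bob's side is a density operator
$\Omega$ on $\C^N$, with $N\le kd$. Given a unit vector $\psi\in\C^d$, Alice
performs a measurement with $M$ outcomes, which may depend on $\psi$, and
sends the outcome $m$. Bob applies a quantum channel $\cD_m$ from $\C^N$ to
$\C^d$. The protocol sends $\lceil\log M\rceil$ bits and uses $n+\log k$
ebits. Local ancillas are unrestricted.

Let $\omega_m(\psi)\ge0$ be Bob's unnormalized state when the outcome is
$m$. Then
\begin{equation}\label{eq-steer}
\sum_m\omega_m(\psi)=\Omega .
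\end{equation}
Conversely, if the shared state is maximally entangled, Alice can realize
any decomposition of $\Omega=\id/N$ into positive semidefinite operators
$\omega_m$, by measuring with the operators $N\omega_m^{\mathsf T}$.

The purified distance $\err(\psi)$ between the output and the target is
given by
\[
\err(\psi)^2=1-\sum_m\psi^*\cD_m(\omega_m(\psi))\,\psi .
\]
As in Ref.~\cite{BNR}, the worst-case error is at most $\epsilon$ if
$\err(\psi)\le\epsilon$ for all $\psi$. The average-case error is at most
$\epsilon$ if $\E\sqrt{1-\err(\psi)^2}\ge\sqrt{1-\epsilon^2}$ for
Haar-random $\psi$. Either condition implies
$\E\,\err(\psi)^2\le\epsilon^2$. Since $\omega_m(\psi)\le\Omega$, we have
the usual causality bound
\begin{equation}\label{eq-causal}
1-\E\,\err(\psi)^2\ \le\ \sum_m\E\,\psi^*\cD_m(\Omega)\psi\ =\ M/d .
\end{equation}

\subsection{Probabilistic tools}

Let $g\in\C^d$ be a standard complex Gaussian vector, so that
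$\E\,gg^*=\id$ and $g/|g|$ is Haar-random. For a $d\times d$ matrix $A$,
define the centred quadratic form
\[
q(A)=g^*Ag-\Tr A .
\]
The next two propositions are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop-wick}
Let $A,A_i,B_i$ be $d\times d$ matrices and $T,T_i$ be $N\times d$ matrices.
Then $\|q(A)\|_{L^2}=\|A\|_2$ and $\|Tg\|_{L^2}=\|T\|_2$. Moreover,
\begin{align}
\Big\|\sum_iq(A_i)T_ig\Big\|_{L^2}
&\le\Big\|\sum_iT_iA_i\Big\|_2+2\Big\|\sum_iA_i\otimes T_i\Big\|_2,
\label{eq-wick3}\\
\Big\|\sum_i\big(q(A_i)q(B_i)-\Tr(A_iB_i)\big)\Big\|_{L^2}
&\le\Big\|\sum_i(A_iB_i+B_iA_i)\Big\|_2+2\Big\|\sum_iA_i\otimes B_i\Big\|_2.
\label{eq-wick4}
\end{align}
\end{proposition}

\begin{proposition}\label{prop-bern}
If $A\ne0$ is Hermitian and traceless, $\psi$ is Haar-random, and $s>0$,
then
\[
\Pr\big[|\psi^*A\psi|\ge s\big]\le
4\exp\Big(-c\min\Big\{d,\frac{d^2s^2}{\|A\|_2^2},\frac{ds}{\|A\|}\Big\}\Big).
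\]
\end{proposition}

We also use \emph{hypercontractivity}~\cite[Chapter 5]{Jan},
\cite[Chapter 9]{OD}. If $X$ is a polynomial of degree at most $s$ in
independent Gaussians, or in independent uniform signs, then
\begin{equation}\label{eq-hyper}
\|X\|_{L^p}\le p^{s/2}\|X\|_{L^2}\qquad(p\ge2).
\end{equation}
The vector-valued case follows from the scalar case by Minkowski's
inequality. Suppose $X_1,\dots,X_M$ are such polynomials and $M\le d^2$.
Bounding their maximum by $(\sum_m|X_m|^p)^{1/p}$ with $p=2n$ gives
\begin{equation}\label{eq-max}
\E\max_m|X_m|\ \le\ 2(2n)^{s/2}\max_m\|X_m\|_{L^2}.
\end{equation}
Finally, for Hermitian $d\times d$ matrices $A_i$ with
$\sum_iA_i^2\le\sigma^2\id$ and independent uniform signs $\xi_i$, we
have~\cite[Theorem 4.1]{Tro}
\begin{equation}\label{eq-tropp}
\Pr\Big[\Big\|\sum_i\xi_iA_i\Big\|\ge s\Big]\le2d\,e^{-s^2/(2\sigma^2)} .
\end{equation}

\subsection{The main estimate}

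Both lower bounds in Theorem~\ref{thm-main} follow from the next statement,
which is proved in Section~\ref{sec-tests}.

\begin{theorem}\label{thm-key}
There are absolute constants $C_0,c_0>0$ such that the following holds for
every $(M,k)$-protocol with $M\ge d/2$. Put $D=4kM$ and $r=1+\log(D/d)$.
\begin{enumerate}
\item[\textup{(A)}] If $D\le d^{3/2}/(C_0kn^2)$, then
$\E\,\err(\psi)^2\ge c_0d/(kDr^3)$ for Haar-random $\psi$.
\item[\textup{(W)}] If $D\le d^2/(C_0k^2n^6)$, then
$\err(\psi)^2\ge c_0d/(kDn^4)$ for some $\psi$.
\end{enumerate}
\end{theorem}

\section{Average-case communication complexity}\label{sec-avg}

\subsection{An upper bound}

We seek isometries $W_m:\C^d\to\C^{2d}$ such that, for most $\psi$, some
mixture of the states $W_m\psi$ is exactly maximally mixed. We split $\C^d$
into $\ell=2^h$ blocks. Erasing everything except the weights of the blocks
takes about $d^2/\ell$ isometries. For typical $\psi$ these weights are
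nearly equal. Alice corrects the remaining imbalance by biasing the
distribution of her message.

The bias must not bring back any coherence between the blocks. We ensure
this with a progression-free set. The use of such sets to eliminate cross
terms is familiar from fast matrix multiplication~\cite{CW}.

By Behrend's theorem~\cite{Beh}, for some integer
$R\le\ell\,2^{C\sqrt h}$ there are distinct integers $u_\alpha\in(R,2R]$,
indexed by $\alpha\in\{0,1\}^h$, such that $u_\alpha+u_{\alpha'}=2u_\beta$
only when $\alpha=\alpha'=\beta$. Let $\Theta$ be the set of the $8R+1$
multiples of $2\pi/(8R+1)$ in $[0,2\pi)$. For $\theta\in\Theta$, define an
isometry $V_\theta:\C^\ell\to\C^\ell\otimes\C^2$ by
\[
V_\theta\ket\alpha=\ket\alpha\otimes
\big(\cos(u_\alpha\theta)\ket0+\sin(u_\alpha\theta)\ket1\big).
\]

\begin{lemma}\label{lem-behrend}
Let $w(\theta)=1+2\sum_\beta\lambda_\beta\cos(2u_\beta\theta)$, with real
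$\lambda_\beta$. For every operator $X$ on $\C^\ell$,
\[
\frac1{|\Theta|}\sum_{\theta\in\Theta}w(\theta)V_\theta XV_\theta^*
=\sum_\alpha X_{\alpha\alpha}\density\alpha\otimes
\Big(\frac{1+\lambda_\alpha}2\density0+\frac{1-\lambda_\alpha}2\density1\Big).
\]
\end{lemma}

\begin{proof}
The average of $e^{is\theta}$ over $\Theta$ vanishes for integers $s$ with
$0<|s|\le8R$. The function $w$ has frequencies $0$ and $\pm2u_\beta$. The
$(\alpha,\alpha')$ block of $V_\theta XV_\theta^*$ has frequencies
$\pm(u_\alpha-u_{\alpha'})$ and $\pm(u_\alpha+u_{\alpha'})$. All of these
have absolute value at most $4R$.

If $\alpha\ne\alpha'$, then $0<|u_\alpha-u_{\alpha'}|<R$ and
$u_\alpha+u_{\alpha'}\ne2u_\beta$ for every $\beta$. So the block shares no
frequency with $w$, and its weighted average is zero. The $(\alpha,\alpha)$
block is
\[
\frac{X_{\alpha\alpha}}2
\begin{pmatrix}1+\cos2u_\alpha\theta&\sin2u_\alpha\theta\\
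\sin2u_\alpha\theta&1-\cos2u_\alpha\theta\end{pmatrix}.
\]
The averages of $w$, $w\cos2u_\alpha\theta$, and $w\sin2u_\alpha\theta$ are
$1$, $\lambda_\alpha$, and $0$, respectively.
\end{proof}

\begin{theorem}\label{thm-avg-ub}
For every $\delta\in(0,\frac12]$ there is an $(M,2)$-protocol that is exact
on all but a $\delta$ fraction of inputs, with
$\log M\le\frac32n+\frac12\log\log\frac1\delta+O(\sqrt n)$.
\end{theorem}

\begin{proof}
Let $h$ be the largest integer with $4^h\le d/(C_1n^3\log\frac1\delta)$,
where $C_1$ is a large constant. If $h<1$, teleportation meets the bound.
Otherwise, write $\C^d=\C^\ell\otimes\C^{d/\ell}$ with $\ell=2^h$.

For $j\in\{1,\dots,h\}$, let $\alpha^j$ be $\alpha$ with its $j$th bit
flipped. For $s\in\{0,1\}$, define a permutation matrix $S_{j,s}$ by
\[
S_{j,s}\ket{\alpha,0}=\ket{\alpha,s},\qquad
S_{j,s}\ket{\alpha,1}=\ket{\alpha^j,1-s}.
\]
A message is a tuple $m=(j,s,\theta,\sigma)$, where $\sigma$ is one of the
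$(d/\ell)^2$ Pauli operators on $\C^{d/\ell}$. Its isometry is
$W_m=(S_{j,s}V_\theta)\otimes\sigma$. Thus $M=2h|\Theta|(d/\ell)^2$, and
$\log M=2n-h+O(\sqrt n)$ is within the stated bound.

For real vectors $f$ indexed by $\{0,1\}^h$, define
\[
(E_jf)_\alpha=\tfrac12(f_\alpha+f_{\alpha^j}),\qquad
F_j=-E_1\cdots E_{j-1}(E_1+\dots+E_h).
\]
The $E_j$ are commuting symmetric stochastic matrices. So $F_j$ is
symmetric, with absolute row sums at most $h$. Given $\psi$, put
\[
\eta_\alpha=\ell\,\psi^*(\density\alpha\otimes\id)\psi-1,\qquad
f_j=F_j\eta,\qquad
w_j(\theta)=1+2\sum_\alpha\frac{f_{j,\alpha}}{1+\eta_\alpha}
\cos(2u_\alpha\theta).
\]
Call $\psi$ \emph{good} if, for all $\alpha$, $j$, and $\theta\in\Theta$,
\begin{equation}\label{eq-good}
|\eta_\alpha|\le(8h\ell)^{-1/2}
\qquad\text{and}\qquad
\Big|\sum_\beta f_{j,\beta}\cos(2u_\beta\theta)\Big|\le\tfrac14 .
\end{equation}

\medskip\noindent\textbf{Protocol.}
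The parties share a maximally entangled state of local dimension $2d$. On a
good input, Alice realizes the decomposition
$\omega_m=w_j(\theta)W_m\psi\psi^*W_m^*/M$ and sends $m$. On other inputs
she sends a fixed message. Bob applies a channel that inverts $W_m$ on its
range.

\medskip
The protocol is exact on good inputs, provided that the $\omega_m$ are
positive semidefinite and sum to $\id/(2d)$.

For positivity, note that $|f_{j,\alpha}|\le h(8h\ell)^{-1/2}$ and
$1+\eta_\alpha\ge\frac12$. Therefore
\[
\sum_\alpha\Big|\frac{f_{j,\alpha}}{1+\eta_\alpha}-f_{j,\alpha}\Big|
\le2\sum_\alpha|f_{j,\alpha}\eta_\alpha|\le\tfrac14 .
\]
Together with~\eqref{eq-good}, this gives $w_j(\theta)\ge0$.

To compute the sum, first average over $\sigma$. This makes the factor
$\C^{d/\ell}$ maximally mixed and uncorrelated with the rest. By
Lemma~\ref{lem-behrend}, the weighted average over $\theta$ leaves a
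diagonal operator on $\C^\ell\otimes\C^2$. Its entries at $\ket{\alpha,0}$
and $\ket{\alpha,1}$ are $(1+\eta_\alpha\pm f_{j,\alpha})/(2\ell)$. After
applying $S_{j,s}$ and averaging over $s$, both entries become
\[
\frac1{2\ell}\Big(1+(E_j\eta)_\alpha+\big((\id-E_j)f_j\big)_\alpha\Big).
\]
The entries of $\eta$ sum to zero, so $E_1\cdots E_h\eta=0$. By telescoping,
\[
\sum_j(\id-E_j)f_j=-(\id-E_1\cdots E_h)\sum_iE_i\eta=-\sum_iE_i\eta .
\]
Hence the average over $j$ of each entry is $1/(2\ell)$, and
$\sum_m\omega_m=\id/(2d)$.

It remains to show that most inputs are good. Both quantities
in~\eqref{eq-good} have the form $\psi^*A\psi$ with $A$ Hermitian and
traceless. For $\eta_\alpha$, we have $\|A\|\le\ell$ and
$\|A\|_2^2\le\ell d$. By the symmetry of $F_j$, the second quantity is a
linear combination of the $\eta_\alpha$ with coefficients of absolute value
at most $h$. For it, $\|A\|\le2h\ell$ and $\|A\|_2^2\le4h^2\ell^2d$. By
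Proposition~\ref{prop-bern} and a union bound over $2^{O(n)}$ conditions,
$\psi$ fails to be good with probability at most
$2^{O(n)}\exp(-cd/(n^2\ell^2))$. This is at most $\delta$ when $C_1$ is
large enough.
\end{proof}

This is part 2 of Theorem~\ref{thm-ebit}. With $\delta=\epsilon^2/2$, the
average fidelity is at least $1-\epsilon^2/2\ge\sqrt{1-\epsilon^2}$. This
gives the upper bound in part 1 of Theorem~\ref{thm-main} when $u=n/2$. When
$u<n/2$, that bound follows from Theorem~\ref{thm-worst-ub} below.

\subsection{A lower bound}

\begin{theorem}\label{thm-avg-lb}
Let $\epsilon\in[0,\frac12]$ and $T=\min\{\epsilon^{-2},\sqrt d\}$. Every
$(M,k)$-protocol with $\E\,\err(\psi)^2\le\epsilon^2$ satisfies
\[
M\ \ge\ \frac{c\,dT}{k^2\log^3T}.
\]
\end{theorem}

\begin{proof}
We have $4\le T\le\sqrt d$, and $M\ge d/2$ by~\eqref{eq-causal}. If the
hypothesis of Theorem~\ref{thm-key}(A) fails, then
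$M\ge cd^{3/2}/(k^2n^2)$. This suffices, because
$T/\log^2T\le C\sqrt d/n^2$.

Otherwise, Theorem~\ref{thm-key} gives
$1/T\ge\epsilon^2\ge c_0d/(4k^2Mr^3)$. We may assume that $M\le dT/k^2$.
Then $r\le3+\log T\le3\log T$, and the claim follows.
\end{proof}

Taking $k=2^a$ gives the lower bound in part 1 of Theorem~\ref{thm-main}.
Taking also $\epsilon^2=2^{-n/2}$ gives part 3 of Theorem~\ref{thm-ebit}.

\section{Worst-case communication complexity}\label{sec-worst}

\subsection{An upper bound}

The upper bound combines known ingredients. It is the protocol of
Ref.~\cite{BHLSW}, with Aubrun's randomizing unitaries~\cite{Aub} and with
the square-root measurement~\cite{HW} in place of a failure outcome.

\begin{theorem}\label{thm-worst-ub}
For every $\epsilon\in[0,\frac12]$ there is an $(M,1)$-protocol with
worst-case error at most $\epsilon$ and $M\le Cd\min\{\epsilon^{-2},d\}$.
\end{theorem}

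\begin{proof}
Teleportation is exact and has $M=d^2$, so assume $\epsilon>0$.
Aubrun~\cite{Aub} showed that there are $M\le Cd/\epsilon^2$ unitary
operators $U_m$ such that, for every unit vector $\psi$, the operator
$G=\frac dM\sum_mv_mv_m^*$ with $v_m=U_m\psi$ satisfies
$\|G-\id\|\le\epsilon$.

Alice realizes the decomposition $\omega_m=G^{-1/2}v_mv_m^*G^{-1/2}/M$ of
$\id/d$, and Bob applies $U_m^*$. By convexity,
\[
1-\err(\psi)^2=\frac1M\sum_m(v_m^*G^{-1/2}v_m)^2
\ge\Big(\frac{\Tr G^{1/2}}d\Big)^2
\ge\Big(1-\frac{\epsilon^2}2\Big)^2\ge1-\epsilon^2 .
\]
The second inequality uses $\Tr G=d$ and $\sqrt{1+x}\ge1+x/2-x^2/2$ for
$x\ge-1$.
\end{proof}

\subsection{A lower bound}

\begin{theorem}\label{thm-worst-lb}
Let $\epsilon\in[0,\frac12]$ and $T=\min\{\epsilon^{-2},d\}$. Every
$(M,k)$-protocol with worst-case error at most $\epsilon$ satisfies
\[
M\ \ge\ \frac{c\,dT}{k^3\log^6T}.
\]
\end{theorem}

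\begin{proof}
If $T\le\sqrt d$, apply Theorem~\ref{thm-avg-lb}. Otherwise $n\le2\log T$.
Again $M\ge d/2$. If the hypothesis of Theorem~\ref{thm-key}(W) fails, then
$M\ge cd^2/(k^3n^6)$. If it holds, then
$1/T\ge\epsilon^2\ge c_0d/(4k^2Mn^4)$. Each inequality implies the claim.
\end{proof}

Theorems~\ref{thm-worst-ub} and~\ref{thm-worst-lb} give part 2 of
Theorem~\ref{thm-main}.

\section{Some observations}\label{sec-obs}

\subsection{A comparison with previous works}

The bounds of Ref.~\cite{BNR} are stated for finite ensembles, and our
worst-case lower bound applies to these as well. Let
$2^{-n/2}\le\epsilon\le\frac14$, and take a finite $\epsilon$-net of the
pure states in purified distance. Every state in the net is at most
$d\cdot(\id/d)$. So Ref.~\cite[Theorem 4.1]{BNR} gives a one-way protocol
for the net with worst-case error $\epsilon$ and cost
$n+\log\log\frac1\epsilon+O(1)$.

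Any protocol for the net with error $\epsilon$ yields one for all pure
states with error $2\epsilon$, since Alice can replace her input by a
nearest point of the net. By Theorem~\ref{thm-main}, a one-way protocol for
the net that uses $n+a$ ebits therefore sends at least
\[
n+2\log\tfrac1\epsilon-3a-O(\log\log\tfrac1\epsilon)
\]
bits. Hence the bound of Ref.~\cite{BNR} cannot be attained uniformly in
$\epsilon$ by one-way protocols with $n+O(1)$ ebits. The same bound shows
that the $n$-ebit protocols of Refs.~\cite{BHLSW,KL} must have an overhead
logarithmic in the inverse error, until their cost approaches $2n$.

\subsection{Average-case error vs.\ worst-case error}

For $a=1$ and $\epsilon=2^{-n/2}$, Theorem~\ref{thm-main} gives
\[
\Qa_1(n,\epsilon)=\tfrac32n\pm O(\sqrt n),\qquad
\Qw_1(n,\epsilon)=2n\pm O(\log n).
\]
The separations between the two kinds of error in Ref.~\cite{BNR} come from
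skewed input distributions. This one holds for the uniform distribution.

It also measures the value of shared randomness. If the parties share a
Haar-random unitary $U$ for free, Alice can prepare $U\psi$ and Bob can undo
$U$. Average-case error $\epsilon$ then becomes worst-case error at most
$\epsilon$. With the parameters above, this saves $n/2-O(\sqrt n)$ bits.

Two of our lower bounds survive free shared randomness. For
Theorem~\ref{thm-avg-lb}, fix a value of the randomness for which
$\E\,\err(\psi)^2\le\epsilon^2$. For Theorem~\ref{thm-worst-lb} with
$\epsilon=0$, note that almost every value of the randomness gives a
protocol that is exact on a fixed countable dense set of inputs. Fix such a
value. By compactness, the inputs for which some
decomposition~\eqref{eq-steer} is decoded exactly form a closed set, so this
set contains all inputs. Thus exact one-way RSP with $n+a$ ebits takes
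$2n-3a-O(\log n)$ bits even with unlimited shared randomness.

\section{On observables that witness an error}\label{sec-tests}

In this section we prove part 1 of Theorem~\ref{thm-ebit}, which shows the
method in its simplest form, and then Theorem~\ref{thm-key}.

\subsection{Preparation}\label{sec-prep}

Let $\cK$ be a subspace of the operators from $\C^d$ to $\C^N$, with
orthonormal basis $(J_j)$ and orthogonal projection $\proj$. Let
$D\ge2\dim\cK$ be positive, and define
\[
\Psi(X)=D^{-1/2}\sum_jJ_jXJ_j^* .
\]
Take a singular value decomposition of $\Psi$ as a real-linear map on
Hermitian operators. It gives an orthonormal Hermitian basis $(x_i)$ of the
operators on $\C^d$ such that $\Psi(x_i)=s_iz_i$, where $s_i\ge0$ and the
$z_i$ with $s_i>0$ are orthonormal and Hermitian. Indices with $s_i=0$ are
omitted from sums that involve the $z_i$.

Every orthonormal Hermitian basis satisfies $\sum_ix_iBx_i=\Tr(B)\,\id$.
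Consequently, for every $A:\C^d\to\C^N$,
\begin{equation}\label{eq-star}
\sum_is_iz_iAx_i=D^{-1/2}\sum_jJ_j\sum_ix_iJ_j^*Ax_i=D^{-1/2}\proj(A).
\end{equation}
Applying this with $A=J_j$ gives
\begin{equation}\label{eq-sumsq}
\sum_is_i^2=\sum_is_i\Tr\big(z_i\Psi(x_i)\big)
=\frac1D\sum_j\Tr(J_jJ_j^*)=\frac{\dim\cK}D\le\frac12 .
\end{equation}

\subsection{Protocols with exactly $n$ ebits}\label{sec-warm}

\begin{proof}[Proof of Theorem~\ref{thm-ebit}, part 1]
We may assume that $N=d$ and $M\le d^2$. By~\eqref{eq-causal}, $M\ge d/2$.

We first reduce to unitary decoders, as Ref.~\cite{HHH} does for protocols
that are exact on all inputs. For each $m$, consider the set of $\psi$ such
that $\cD_m(vv^*)=\psi\psi^*$ for some $v$. On an input prepared exactly,
the message $m$ can occur only if the input lies in this set. If the set has
measure zero, we discard it together with the message.

Otherwise the set contains vectors $\psi_0,\dots,\psi_d$, any $d$ of which
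are linearly independent. The range of a Stinespring isometry of $\cD_m$
contains nonzero vectors $\psi_i\otimes\chi_i$. It has dimension $d$, so it
is spanned by those with $i\ge1$. Expand $\psi_0\otimes\chi_0$ in this
basis. Since $\psi_0$ has no zero coordinate in the basis
$\psi_1,\dots,\psi_d$, every $\chi_i$ is parallel to $\chi_0$. So $\cD_m$ is
a unitary channel. It follows that there are fixed unitary operators $U_m$
such that
\begin{equation}\label{eq-rsp}
\Omega\in\operatorname{conv}\{U_m\psi\psi^*U_m^*\}_m
\end{equation}
for at least half of all $\psi$.

Apply Section~\ref{sec-prep} with $\cK=\Span\{U_m\}$ and $D=2M\ge d$. Put
\[
\psi=\frac g{|g|},\qquad Z=\sum_is_iq(x_i)z_i,\qquad
Z_0=-10\,\frac{d\Omega-\id}{\|d\Omega-\id\|_2},
\]
with $Z_0=0$ if $\Omega=\id/d$. For fixed $A$, Proposition~\ref{prop-wick}
and $s_i\le1$ give $\|\Tr(ZA)\|_{L^2}\le\|A\|_2$. By Chebyshev's inequality,
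with probability at least $0.99$,
\begin{equation}\label{eq-warm1}
\Tr\big((Z+Z_0)(\Omega-\id/d)\big)\le0 .
\end{equation}
On the other hand, since $Z_0$ is traceless, for $U=U_m$ we have
\[
|g|^2\Tr\big((Z+Z_0)(U\psi\psi^*U^*-\id/d)\big)
=\sum_iq(s_ix_i)\,q(U^*z_iU)+q(U^*Z_0U)-\frac{q(\id)\Tr Z}d .
\]
By~\eqref{eq-star}, $\sum_i(U^*z_iU)(s_ix_i)=D^{-1/2}\id$. So
by~\eqref{eq-wick4} and~\eqref{eq-sumsq}, the first term on the right
differs from $d/\sqrt D$ by at most $2\sqrt{d/D}+2\le4$ in $L^2$. The second
term has $L^2$ norm at most $10$. The third does not depend on $m$ and has
$L^1$ norm at most $1$, by the Cauchy--Schwarz inequality.

By~\eqref{eq-max} and Markov's inequality, with probability at least $0.9$
the right side is at least $d/\sqrt D-Cn^2$ for all $m$. For some $g$ this
holds together with~\eqref{eq-rsp} and~\eqref{eq-warm1}. Averaging over $m$
with the weights from~\eqref{eq-rsp} gives $d/\sqrt D\le Cn^2$, that is,
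$M\ge cd^2/n^4$.
\end{proof}

\subsection{The structure of general decoders}

When $N>d$, or when errors are allowed, the decoders need not be unitary. We
show that, for a random input $\psi$, the vectors that a decoder maps close
to $\psi$ lie near the span of at most $2k$ fixed linear images of $\psi$.

Write a channel from $\C^N$ to $\C^d$ as $\cD(X)=\sum_fK_f^*XK_f$, where the
operators $K_f:\C^d\to\C^N$ are pairwise orthogonal and
$\sum_fK_fK_f^*=\id$. For a vector $b$ of coefficients, put
$K(b)=\sum_fb_fK_f$. Then $\|K(b)\|\le|b|$. Call $f$ \emph{heavy} if
$\|K_f\|_2^2\ge3d/4$. Since $\sum_f\|K_f\|_2^2=N\le kd$, at most $2k$
indices are heavy.

\begin{lemma}\label{lem-dec}
Fix $\rho$ with $\frac12\id\le\rho\le\frac32\id$, and put
$\varphi=\rho^{1/2}g$ and $\psi=\varphi/|\varphi|$. There is a matrix $Y$,
whose entries are polynomials of degree at most $2$ in $g$ and $\bar g$,
with $\|Y\|_{L^2}\le2\sqrt{kd}$ and the following property. For every
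$v\in\C^N$,
\[
\dist\big(v,\Span\{K_f\varphi:f\text{ heavy}\}\big)
\le5e_v+\frac{4\|Y\|_2}{|\varphi|^2}\,|v|,
\qquad\text{where }e_v^2=|v|^2-\psi^*\cD(vv^*)\psi .
\]
\end{lemma}

\begin{proof}
Define matrices $G$ and $\bar G$ by $G_{ff'}=\psi^*K_f^*K_{f'}\psi$ and
$\bar G_{ff'}=\Tr(\rho K_f^*K_{f'})/\Tr\rho$. Both lie between $0$ and
$\id$. We have $\rho/\Tr\rho\ge\id/(3d)$ and $K(b)^*K(b)\le|b|^2\id$. By the
orthogonality of the $K_f$,
\begin{equation}\label{eq-light}
b^*(\id-\bar G)b\ \ge\ \frac1{3d}\Tr\big(|b|^2\id-K(b)^*K(b)\big)
\ \ge\ \frac1{12}\sum_{f\text{ not heavy}}|b_f|^2 .
\end{equation}

Let $\Delta=|\varphi|^2(G-\bar G)$. For this paragraph only, change the
orthonormal basis of the coefficient space so that $\bar G$ is diagonal,
with entries $\lambda_f$. This mixes the $K_f$ unitarily and preserves
$\sum_fK_fK_f^*=\id$. Then $\Delta_{ff'}=q(\rho^{1/2}X_{ff'}\rho^{1/2})$,
where $X_{ff'}=K_f^*K_{f'}-\lambda_f\delta_{ff'}\id$. Since
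$\sum_{f'}X_{ff'}X_{ff'}^*=(1-2\lambda_f)K_f^*K_f+\lambda_f^2\id$, we get
\[
\sum_{f'}\E|\Delta_{ff'}|^2\le\frac32\sum_{f'}\Tr(\rho X_{ff'}X_{ff'}^*)
=\frac32\lambda_f(1-\lambda_f)\Tr\rho .
\]
In particular, the rows with $\lambda_f=1$ vanish. Dividing each other row
by $\sqrt{1-\lambda_f}$ defines a matrix $Y$ with
$\Delta=(\id-\bar G)^{1/2}Y$ and
\[
\E\|Y\|_2^2\le\frac32\sum_f\lambda_f\Tr\rho
=\frac32\sum_f\Tr(\rho K_f^*K_f)\le\frac94N .
\]

Return to the original basis. The map $R:b\mapsto K(b)\psi$ is a contraction
with $R^*R=G$, and $e_v^2=v^*(\id-RR^*)v$. Put $b=R^*v$. On $[0,1]$, both
$(1-x)^2$ and $x(1-x)$ are at most $1-x$. Applying this to $RR^*$ gives
\[
|v-Rb|\le e_v,\qquad b^*(\id-G)b\le e_v^2 .
\]
Let $\chi=|(\id-\bar G)^{1/2}b|$ and $\gamma=\|Y\|_2/|\varphi|^2$. Then
\[
\chi^2=b^*(\id-G)b+b^*\Delta b/|\varphi|^2\le e_v^2+\chi\gamma|v|,
\]
so $\chi\le e_v+\gamma|v|$. By~\eqref{eq-light}, deleting the coordinates of
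$b$ that are not heavy moves $Rb$ by at most $\sqrt{12}\,\chi$. The distance
in the statement is therefore at most
$e_v+\sqrt{12}\,\chi\le5e_v+4\gamma|v|$.
\end{proof}

\subsection{The input and the observable}

Fix a protocol as in Theorem~\ref{thm-key}. We treat cases (A) and (W)
together. Define
\[
\mu=\frac d{4\sqrt D},\qquad
(\kappa,\nu)=\begin{cases}(\sqrt{D/d},\,1)&\text{in case (A)},\\
(\sqrt n,\,\sqrt n)&\text{in case (W)}.\end{cases}
\]
Here $\mu$ will be the gap in expectation that our observable detects, while
$\kappa$ and $\nu$ will bound its fluctuations. Note that
$1\le\nu\le\kappa$. The constants $C,c$ below do not depend on $C_0$.

Since $D\ge2kd$, the hypothesis gives $2C_0k^2n^2\le\sqrt d$ in case (A) and
$2C_0k^3n^6\le d$ in case (W). In both cases, $d\ge C_0$, $k\le d^{1/3}$,
$M\le d^2$, and $2\le r\le2n$. Moreover,
\begin{equation}\label{eq-mu}
\mu\ \ge\ c\sqrt{C_0}\;k\max\{n^3,\,n^2\kappa\}.
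\end{equation}
In case (W) this is immediate. In case (A) we have
$\mu/\kappa=d^{3/2}/(4D)\ge C_0kn^2/4$. Also, since $k\le d^{1/4}$, we have
$4\mu\ge\sqrt{C_0k}\,d^{1/4}n\ge\sqrt{C_0}\,kd^{1/8}n$, and
$d^{1/8}\ge cn^2$.

\paragraph{Two projectors.}
Let $\Pi$ project onto the eigenvectors of $\Omega$ with eigenvalue at most
$8/d$, and put $\Omega'=\Pi\Omega\Pi$. The rank of $\id-\Pi$ is at most
$d/8$. Let $K_{m,f}$ be the heavy Kraus operators of $\cD_m$. From now on,
$f$ ranges over heavy indices only. Put
\[
L_{m,f}=\Pi K_{m,f},\qquad L_m(b)=\sum_fb_fL_{m,f}.
\]
For a unit vector $b$, the operator $L_m(b)$ is a contraction, and
\begin{equation}\label{eq-L}
\|L_m(b)\|_2^2\ge\frac{3d}4-\frac d8=\frac{5d}8 .
\end{equation}

Apply Section~\ref{sec-prep} to $\cK=\Span\{L_{m,f}\}$, whose dimension is
at most $2kM=D/2$. By~\eqref{eq-sumsq}, the positive semidefinite operator
$\sum_is_i^2x_i^2+\frac1D\sum_jJ_j^*J_j$ has trace at most $1$. Let $P$
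project onto its eigenvectors with eigenvalue at most $8/d$. The rank of
$\id-P$ is at most $d/8$. With $y_i=s_iPx_iP$, we have
\begin{equation}\label{eq-P}
\sum_iy_i^2\le\frac8d\,\id,\qquad
\sum_jPJ_j^*J_jP\le\frac{8D}d\,\id,\qquad
\sum_i\|y_i\|_2^2\le1 .
\end{equation}
By~\eqref{eq-star}, every $L:\C^d\to\C^N$ satisfies
\begin{equation}\label{eq-star2}
\sum_iz_iLy_i=D^{-1/2}\proj(LP)\,P .
\end{equation}
Define the sesquilinear form $\beta(L,L')=\sum_i\Tr(L^*z_iL'y_i)$. Suppose
that $L=L_m(b)$ with $|b|=1$. Then $L\in\cK$, and $\Tr(L^*LP)\ge d/2$
by~\eqref{eq-L}. Hence
\begin{equation}\label{eq-signal}
\beta(L,L)=\frac{\|\proj(LP)\|_2^2}{\sqrt D}
\ge\frac{|\Tr(L^*LP)|^2}{\sqrt D\,\|L\|_2^2}\ge\mu .
\end{equation}

\paragraph{The random choices.}
In Section~\ref{sec-warm}, the quantity $\Tr(U_m^*ZU_m)$ was the same for
all messages. For general decoders it depends on the message, and it can
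fluctuate strongly if $\Psi$ has large singular values. The protocol of
Section~\ref{sec-avg} exploits exactly this freedom. In case (W) we
therefore give the directions with large singular values less weight in $Z$,
and compensate by tilting the input in those directions.

Let $I=\emptyset$ in case (A), and $I=\{i:s_i>d^{-1/2}\}$ in case (W). In
both cases $|I|\le d$. For signs $\xi=(\xi_i)_{i\in I}$, put
\[
H=\tau\sum_{i\in I}\xi_iy_i,\qquad\tau=\sqrt{\frac d{64\ln(4d)}}\,.
\]
By~\eqref{eq-tropp} and~\eqref{eq-P}, at least half of all sign vectors
satisfy $\|H\|\le\frac12$. Choose $\xi$ uniformly among these, independently
of $g$, and define
\[
\rho=\id+H,\qquad\varphi=\rho^{1/2}g,\qquad\psi=\varphi/|\varphi|,\qquad
\tilde y_i=\rho^{-1/2}y_i\rho^{-1/2}.
\]
The input is $\psi$. In case (A) it is Haar-random. The observable is
\[
Z=Z_1+Z_2,\qquad Z_1=\frac1\tau\sum_{i\in I}\xi_iz_i,\qquad
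Z_2=\sum_{i\notin I}q(\tilde y_i)z_i .
\]

\begin{lemma}\label{lem-moments}
We have $\|Z\|_{L^2}\le C\nu$ and $\|\Tr(Z\Omega')\|_{L^2}\le C\kappa/d$.
For fixed contractions $L,L':\C^d\to\C^N$ and $p\ge2$,
\[
\|ZL\varphi\|_{L^p}\le Cp^{3/2}\nu,\qquad
\|\varphi^*L^*ZL'\varphi-\beta(L,L')\|_{L^p}\le Cp^2\kappa .
\]
\end{lemma}

\begin{proof}
We estimate the terms that involve $g$ for each fixed $\xi$. They are then
polynomials in $g$ and $\bar g$. The remaining terms are polynomials in
$\xi$ alone. We estimate these for independent uniform signs, since
conditioning on $\|H\|\le\frac12$ at most doubles an $L^p$ norm.
By~\eqref{eq-hyper}, it suffices to bound each term in $L^2$.

We start with three deterministic estimates:
\begin{align}
\Big\|\sum_{i\notin I}y_i\otimes z_i\Big\|_2&\le1,\label{eq-e1}\\
\Big\|\sum_{i\notin I}z_iLy_i\Big\|_2&\le4,\label{eq-e2}\\
\Big\|\sum_{i\notin I}\Tr(z_iA)\,y_i\Big\|_2&\le C\kappa
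\qquad\text{if }\|A\|\le8\text{ and }\|A\|_2\le3\sqrt d.\label{eq-e3}
\end{align}
The first follows from~\eqref{eq-P}, since the $z_i$ are orthonormal.

For~\eqref{eq-e2}, the sum over all $i$ has norm at most $\sqrt{d/D}\le1$,
by~\eqref{eq-star2}. The sum over $i\in I$ is the product of the block row
$(z_iL)_{i\in I}$ and the block column $(y_i)_{i\in I}$. The row has
Hilbert--Schmidt norm at most $\sqrt{|I|}\le\sqrt d$. The column has
operator norm at most $\sqrt{8/d}$, by~\eqref{eq-P}. So this sum has norm at
most $3$, and~\eqref{eq-e2} follows.

For~\eqref{eq-e3} in case (W), we have $s_i\le d^{-1/2}$ for $i\notin I$.
The $x_i$ are orthonormal, as are the $z_i$, so the left side is at most
$d^{-1/2}\|A\|_2\le3$. In case (A) the sum equals
$D^{-1/2}\sum_jPJ_j^*AJ_jP$. By~\eqref{eq-P}, this has operator norm at most
$64\sqrt D/d$, and so Hilbert--Schmidt norm at most $64\kappa$.

Let $A$ be as in~\eqref{eq-e3}. By Proposition~\ref{prop-wick},
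$\|\Tr(Z_2A)\|_{L^2}\le C\kappa$, even if $A$ depends on $\xi$. If $A$ is
fixed, then also $\|\Tr(Z_1A)\|_{L^2}\le C\kappa$. Indeed, this quantity is
zero in case (A) and at most $C\|A\|_2/\tau\le C\sqrt n$ in case (W). Taking
$A=d\Omega'$ proves the bound on $\Tr(Z\Omega')$.

The bound on $Z$ follows from $\|Z_1\|_2=\sqrt{|I|}/\tau\le C\nu$ and
$\E_g\|Z_2\|_2^2=\sum_{i\notin I}\|\tilde y_i\|_2^2\le4$.

Next, $\|Z_1L\varphi\|_{L^2}\le C\|Z_1\|_2\le C\nu$. To bound
$Z_2L\varphi$, apply~\eqref{eq-wick3} with $A_i=\tilde y_i$ and
$T_i=z_iL\rho^{1/2}$ for $i\notin I$. Here
$\sum_iT_iA_i=(\sum_{i\notin I}z_iLy_i)\rho^{-1/2}$, so~\eqref{eq-e1}
and~\eqref{eq-e2} give $\|Z_2L\varphi\|_{L^2}\le C$. Both vectors have
degree at most $3$, which proves the third bound.

For the last bound, put $w_i=\rho^{1/2}L^*z_iL'\rho^{1/2}$. Then
\[
\varphi^*L^*z_iL'\varphi=q(w_i)+\Tr(z_iL'\rho L^*),\qquad
\Tr(\tilde y_iw_i)=\Tr(L^*z_iL'y_i).
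\]
Using $\rho=\id+H$ and $\xi_i^2=1$, we obtain
\begin{align*}
\varphi^*L^*ZL'\varphi-\beta(L,L')
={}&q(\rho^{1/2}L^*Z_1L'\rho^{1/2})+\Tr(Z_1L'L^*)+\Tr(Z_2L'\rho L^*)\\
&+\sum_{\substack{i,j\in I\\ i\ne j}}\xi_i\xi_j\Tr(z_iL'y_jL^*)
+\sum_{i\notin I}\big(q(\tilde y_i)q(w_i)-\Tr(\tilde y_iw_i)\big).
\end{align*}
In $L^2$, the first term is at most $C\|Z_1\|_2\le C\kappa$. The second and
third are at most $C\kappa$, as shown above. The square of the $L^2$ norm of
the fourth is at most
\[
2\sum_{i,j\in I}|\Tr(z_iL'y_jL^*)|^2\le2\sum_j\|y_j\|_2^2\le2 .
\]
For the fifth, we use~\eqref{eq-wick4}. With all sums over $i\notin I$,
\[
\sum_iw_i\tilde y_i=\rho^{1/2}L^*\Big(\sum_iz_iL'y_i\Big)\rho^{-1/2},\qquad
\sum_i\tilde y_iw_i=\rho^{-1/2}\Big(\sum_iz_iLy_i\Big)^*L'\rho^{1/2}.
\]
Both have Hilbert--Schmidt norm at most $C$ by~\eqref{eq-e2}, and
$\|\sum_i\tilde y_i\otimes w_i\|_2\le C$ by~\eqref{eq-e1}. All five terms
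have degree at most $4$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-key}}

\paragraph{A good outcome.}
For each message $m$, define nonnegative random variables $X_m$ and $S_m$ by
\[
X_m^2=\sum_{f,f'}\big|\varphi^*L_{m,f}^*ZL_{m,f'}\varphi
-\beta(L_{m,f},L_{m,f'})\big|^2,\qquad
S_m^2=\sum_f|ZL_{m,f}\varphi|^2 .
\]
Let $Y_m$ be the matrix given by Lemma~\ref{lem-dec} for $\cD_m$ and $\rho$.
We claim that, if $C_0$ is large enough, then with probability at least
$\frac12$ all of the following hold:
\begin{enumerate}
\item[(i)] $d/4\le|\varphi|^2\le2d$;
\item[(ii)] $|L_m(b)\varphi|^2\ge d|b|^2/4$ for all $m$ and $b$;
\item[(iii)] $\gamma:=\max_m\|Y_m\|_2/|\varphi|^2\le Cn\sqrt{k/d}$;
\item[(iv)] $\|Z\|_2\le C\nu$ and $|\Tr(Z\Omega')|\le C\kappa/d$;
\item[(v)] $\big(\frac{16k}d\sum_mX_m^r\big)^{1/r}\le Cr^2k\kappa$ and
$\big(\frac{16k}d\sum_mS_m^r\big)^{1/r}\le Cr^{3/2}\sqrt k\,\nu$.
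\end{enumerate}
Each item can be made to fail with probability at most $\frac1{10}$.

Item (i) follows from Chebyshev's inequality for $|g|^2$, as $d\ge C_0$.

For (ii), fix $\xi$. By~\eqref{eq-L}, the Gram matrix of the vectors
$(L_{m,f}\varphi)_f$ has expectation at least $(5d/16)\id$. Its deviation
from the expectation has $L^2$ norm at most $Ck\sqrt d$, by
Proposition~\ref{prop-wick}. By~\eqref{eq-max} and Markov's inequality, all
$M$ deviations are at most $Cnk\sqrt d$ with the required probability. This
is at most $d/16$, because $k\le d^{1/3}$ and $d\ge C_0$.

Item (iii) follows in the same way from Lemma~\ref{lem-dec} and the bound on
$|\varphi|^2$. Item (iv) follows from Lemma~\ref{lem-moments} and Markov's
inequality.

For (v), Lemma~\ref{lem-moments} and Minkowski's inequality give
$\|X_m\|_{L^r}\le Cr^2k\kappa$ and $\|S_m\|_{L^r}\le Cr^{3/2}\sqrt k\,\nu$.
Now use Markov's inequality and $(16kM/d)^{1/r}=(4D/d)^{1/r}\le4$.

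\paragraph{Rounding Alice's decomposition.}
Fix an outcome satisfying (i)--(v). The rest of the proof is deterministic,
and applies to whatever measurement Alice makes on the input $\psi$.

Let $A_m=\omega_m(\psi)^{1/2}$ and $\cU_m=\Span\{K_{m,f}\varphi\}_f$. Let
$\delta^2$ be the sum of $\dist(v,\cU_m)^2$ over all $m$ and all columns $v$
of $A_m$. Over these columns, $\sum|v|^2=1$ and $\sum e_v^2=\err(\psi)^2$.
Lemma~\ref{lem-dec} and Minkowski's inequality give
\begin{equation}\label{eq-delta-ub}
\delta\le5\err(\psi)+4\gamma .
\end{equation}
We show that
\begin{equation}\label{eq-delta-lb}
\delta\ge\frac{c\mu}{r^{3/2}\nu\sqrt{kd}}\,.
\end{equation}
Since $\mu\le\sqrt d$, we may assume for this purpose that
$\delta\le\frac1{20}$.

Let $R_m$ project onto the subspace $\Pi\,\cU_m=\Span\{L_{m,f}\varphi\}_f$.
Put $B_m=R_m\Pi A_m$ and $p_m=\|B_m\|_2^2$, and form the block rows
\[
A=(\Pi A_1\ \cdots\ \Pi A_M),\qquad B=(B_1\ \cdots\ B_M).
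\]
By~\eqref{eq-steer}, $AA^*=\Omega'$. Since
$\dist(\Pi v,\Pi\,\cU_m)\le\dist(v,\cU_m)$, we have $\|A-B\|_2\le\delta$.
The weights $p_m$ satisfy
\begin{equation}\label{eq-weights}
p_m\le\Tr(R_m\Omega')\le\frac{16k}d,\qquad\frac1{16}\le\sum_mp_m\le1 .
\end{equation}
Only the lower bound on the sum needs an argument. By (i) and (ii),
$|\Pi u|\ge|u|/3$ for all $u\in\cU_m$. If $u$ is the point of $\cU_m$
nearest to a column $v$ of $A_m$, then
\[
|R_m\Pi v|\ge|\Pi u|-|v-u|\ge\tfrac13|v|-\tfrac43|v-u| .
\]
By Minkowski's inequality,
$(\sum_mp_m)^{1/2}\ge\frac13-\frac43\delta\ge\frac14$.

\paragraph{Measuring the observable.}
Every column $u$ of $B_m$ has the form $L_m(b)\varphi$. By (i) and (ii),
$|u|^2/(2d)\le|b|^2\le4|u|^2/d$. Using~\eqref{eq-signal}, we get
\[
u^*Zu\ge(\mu-X_m)|b|^2\ge\Big(\frac\mu{2d}-\frac{4X_m}d\Big)|u|^2,
\qquad|Zu|^2\le S_m^2|b|^2\le\frac{4S_m^2}d|u|^2 .
\]
By H\"older's inequality,~\eqref{eq-weights}, and (v),
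\[
\sum_mp_mX_m\le\Big(\sum_mp_mX_m^r\Big)^{1/r}\le Cr^2k\kappa,\qquad
\Big(\sum_mp_mS_m^2\Big)^{1/2}\le Cr^{3/2}\sqrt k\,\nu .
\]
Summing over the columns of $B$ and using (iv), we obtain
\begin{equation}\label{eq-gap}
\Tr\big(Z(BB^*-AA^*)\big)\ \ge\ \frac\mu{32d}-\frac{Cr^2k\kappa}d
\ \ge\ \frac\mu{64d}\,.
\end{equation}
The last step holds for large $C_0$, by~\eqref{eq-mu} and $r\le2n$.

In the other direction, $BB^*-AA^*=(B-A)B^*+A(B-A)^*$, and
$\|ZA\|_2^2=\Tr(Z^2\Omega')\le8\|Z\|_2^2/d$. Therefore
\[
\Tr\big(Z(BB^*-AA^*)\big)\le\delta\big(\|ZB\|_2+\|ZA\|_2\big)
\le C\delta\,r^{3/2}\nu\sqrt{k/d}\,.
\]
Comparing this with~\eqref{eq-gap} proves~\eqref{eq-delta-lb}.

Finally, $r^{3/2}\nu\le Cn^2$. So by (iii) and~\eqref{eq-mu}, the term
$4\gamma$ is at most half of the right side of~\eqref{eq-delta-lb} when
$C_0$ is large. With~\eqref{eq-delta-ub}, this shows that
\[
\err(\psi)^2\ \ge\ \frac{c\mu^2}{r^3\nu^2kd}
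\ =\ \frac{c\,d}{16\,kDr^3\nu^2}
\]
with probability at least $\frac12$. In case (A), $\psi$ is Haar-random and
$\nu=1$. In case (W), $r^3\nu^2\le8n^4$. Both claims follow. \qed

\section{Conclusion}\label{sec-concl}

We have determined, to leading order, the one-way communication complexity
of preparing $n$-qubit pure states with $n+o(n)$ ebits, for errors
$\epsilon\le\frac12$.
\begin{itemize}
\item In the worst case it is $n+\min\{2\log\frac1\epsilon,n\}$. In
particular, Alice's knowledge of the state saves only $o(n)$ bits in exact
preparation.
\item On average, with at least one extra ebit and
$\log\log\frac1\epsilon=o(n)$, it is
$n+\min\{2\log\frac1\epsilon,\frac n2\}$.
\end{itemize}

Three questions remain. Our worst-case bound loses three bits for each extra
ebit, and we have not determined the trade-off when the number of extra
ebits is proportional to $n$. Our proofs rely on the decomposition of a
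single fixed marginal, and we do not know whether messages from Bob to Alice
can lower the total cost. Finally, the $O(\sqrt n)$ term in the average-case
bound comes from the density of progression-free sets. It would be
interesting to know whether every protocol with $n+1$ ebits must pay for
some such combinatorial structure.

\begin{thebibliography}{99}

\bibitem{Aub} G.~Aubrun. On almost randomizing channels with a short Kraus
decomposition. \emph{Communications in Mathematical Physics},
288:1103--1116, 2009.

\bibitem{BN} S.~Bab Hadiashar and A.~Nayak. On the entanglement cost of
one-shot compression. \emph{Quantum}, 4:286, 2020.

\bibitem{BNR} S.~Bab Hadiashar, A.~Nayak, and R.~Renner. Communication
complexity of one-shot remote state preparation. \emph{IEEE Transactions on
Information Theory}, 64(7):4709--4728, 2018. arXiv:1802.07795.

\bibitem{Beh} F.~A. Behrend. On sets of integers which contain no three
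terms in arithmetical progression. \emph{Proceedings of the National Academy
of Sciences}, 32:331--332, 1946.

\bibitem{BBCJPW} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, R.~Jozsa,
A.~Peres, and W.~K. Wootters. Teleporting an unknown quantum state via dual
classical and Einstein--Podolsky--Rosen channels. \emph{Physical Review
Letters}, 70:1895--1899, 1993.

\bibitem{BDSSTW} C.~H. Bennett, D.~P. DiVincenzo, P.~W. Shor, J.~A. Smolin,
B.~M. Terhal, and W.~K. Wootters. Remote state preparation. \emph{Physical
Review Letters}, 87:077902, 2001.

\bibitem{BHLSW} C.~H. Bennett, P.~Hayden, D.~W. Leung, P.~W. Shor, and
A.~Winter. Remote preparation of quantum states. \emph{IEEE Transactions on
Information Theory}, 51(1):56--74, 2005.

\bibitem{CW} D.~Coppersmith and S.~Winograd. Matrix multiplication via
arithmetic progressions. \emph{Journal of Symbolic Computation},
9:251--280, 1990.

\bibitem{HW} P.~Hausladen and W.~K. Wootters. A `pretty good' measurement
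for distinguishing quantum states. \emph{Journal of Modern Optics},
41:2385--2390, 1994.

\bibitem{HHH} A.~Hayashi, T.~Hashimoto, and M.~Horibe. Remote state
preparation without oblivious conditions. \emph{Physical Review A},
67:052302, 2003.

\bibitem{JRS} R.~Jain, J.~Radhakrishnan, and P.~Sen. Prior entanglement,
message compression and privacy in quantum communication. In
\emph{Proceedings of the 20th IEEE Conference on Computational Complexity},
pages 285--296, 2005.

\bibitem{Jan} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge
University Press, 1997.

\bibitem{KL} S.~Kundu and O.~Lalonde. Near-optimal
entanglement-communication tradeoffs for remote state preparation.
arXiv:2602.09428, 2026.

\bibitem{Lal} O.~Lalonde. Quantum colorings of spheres. arXiv:2606.10872,
2026.

\bibitem{LS} D.~W. Leung and P.~W. Shor. Oblivious remote state preparation.
\emph{Physical Review Letters}, 90:127905, 2003.

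\bibitem{Lo} H.-K. Lo. Classical-communication cost in distributed
quantum-information processing: A generalization of quantum-communication
complexity. \emph{Physical Review A}, 62:012313, 2000.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.

\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Foundations of Computational Mathematics}, 12:389--434,
2012.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.

\end{thebibliography}

\appendix
\section{Some properties of Gaussian vectors}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop-wick}]
We use Wick products~\cite[Chapter 3]{Jan}, written ${:}\cdots{:}$. Consider
two Wick products, each with $s$ factors from $\bar g$ and $t$ factors from
$g$. Their inner product is the number of pairs of permutations, one of the
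$s$ indices and one of the $t$ indices, that carry the indices of the first
product to those of the second. So a linear combination of such products has
$L^2$ norm at most $\sqrt{s!\,t!}$ times the Euclidean norm of its
coefficient tensor, with equality when $s,t\le1$. The same holds for
vector-valued coefficients.

Since $q(A)=\sum_{a,b}A_{ab}\,{:}\bar g_ag_b{:}$, this gives the two
equalities. The multiplication rule for Wick products gives
\begin{align*}
q(A)\,g_c&=(Ag)_c+\sum_{a,b}A_{ab}\,{:}\bar g_ag_bg_c{:}\,,\\
q(A)q(B)&=\Tr(AB)+q(AB+BA)
+\sum_{a,b,c,e}A_{ab}B_{ce}\,{:}\bar g_a\bar g_cg_bg_e{:}\,.
\end{align*}
Apply these identities to each summand in~\eqref{eq-wick3}
and~\eqref{eq-wick4}, collect the terms of equal degree, and use the
triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-bern}]
In an eigenbasis of a Hermitian matrix $B$, the form $q(B)$ is a linear
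combination of independent centred exponential variables. Its coefficients
are the eigenvalues of $B$. Bernstein's inequality~\cite[Section 2.8]{Ver}
gives
\[
\Pr\big[|q(B)|\ge x\big]\le
2\exp\big(-c\min\{x^2/\|B\|_2^2,\ x/\|B\|\}\big).
\]
Take $\psi=g/|g|$. If $|\psi^*A\psi|\ge s$, then either $|q(A)|\ge ds/2$ or
$|g|^2\le d/2$. In the latter case $|q(\id)|\ge d/2$. Apply the inequality
with $B=A$ and with $B=\id$.
\end{proof}

\end{document}
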